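# An $O(n^{2.9999}\,W^{0.9999})$ Expected Time Algorithm for Energy Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Energy games are a quantitative generalization of Büchi games, and computing their winning sets is equivalent to the threshold problem for mean-payoff games. On a graph with $n$ vertices, $m$ edges and integer weights of absolute value at most $W$, value iteration solves them in time $O(n \cdot m \cdot W)$. For Büchi games, Chatterjee and Henzinger improved $O(n \cdot m)$ to $O(n^2)$. For energy games on dense graphs no truly subcubic bound was known, even for weights in $\{-1,0,1\}$. We give a combinatorial Las Vegas algorithm that computes all minimum initial credits in expected time $O(n^2 \cdot (nW)^{1-\varepsilon})$, where $\varepsilon = 10^{-4}$. Thus for bounded weights the winning sets of energy and mean-payoff games can be computed in truly subcubic expected time. On dense inputs we also improve the pseudo-polynomial bounds for (1) computing exact mean-payoff values and (2) solving two-sided max-plus linear systems.

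## 1 Introduction

Let $(V,E)$ be a directed graph with $n$ vertices and $m$ edges, whose edges carry integer weights between $-W$ and $W$. Each vertex belongs to player 1 or to player 2. A token travels through the graph forever, and the owner of the current vertex selects its next edge. Player 1 begins with some credit, and the weight of every traversed edge is added to it. The *energy game problem* asks, for each start vertex, for the smallest credit with which player 1 can avoid ever going below zero [2, 4]. A finite credit suffices exactly when player 1 can keep the long-run average weight nonnegative. Deciding this is the threshold problem for *mean-payoff games* [11, 18].

These games model the synthesis of systems with limited resources [4], and they are equivalent to systems of max-plus linear inequalities [1]. In the latter setting the input is a pair of matrices, so the graph is typically dense. Büchi games are a special case. Give weight $-1$ to the edges leaving Büchi vertices and weight $0$ to all others, and let the opponent of the Büchi player hold the credit.

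The standard algorithm for energy games is the value iteration of Brim et al. [3], with running time $O(nmW)$. Later work improved on it for special weight structures [7] and for very large weights [10, 13]. Recent preprints give quasi-polynomial bounds [15, 16] and the strongly polynomial bound $O(m+n^{175})$ [12]. None of these bounds is below $n^3$ for general dense graphs with small weights.

For Büchi games the cubic barrier was broken by Chatterjee and Henzinger [6], who obtained $O(n^2)$ using the hierarchical graph decomposition of [14]. Their method has been extended to other qualitative objectives [5, 8]. It finds a small closed set in a sparse subgraph, removes the set for good, and charges the work to the removed vertices. With weights of both signs, a vertex can stop and resume rising many times during value iteration, so there is nothing to remove. To our knowledge no $O(n^{3-\varepsilon})$ algorithm was known even for $W=1$.

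**Our contributions.** Throughout the paper $\varepsilon = 10^{-4}$. All our algorithms are Las Vegas: the output is always correct, and the time bound holds in expectation.

1. We compute the minimum initial credits of an energy game, and an optimal strategy for player 1, in time $O(n^{3-\varepsilon} W^{1-\varepsilon})$. The same bound holds for finding the vertices of nonnegative mean-payoff value.
2. We compute the exact values of a mean-payoff game in time $O(n^{4-2\varepsilon} W^{1-\varepsilon}\log (nW))$. On dense graphs this improves the $O(n^2 m W)$ bound of Comin and Rizzi [9].
3. We solve two-sided max-plus systems given by $n\times n$ matrices, whose finite entries are integers bounded by $W$ in absolute value, in time $O(n^{3-\varepsilon} W^{1-\varepsilon})$.

The result shows that the exponent 3 is not optimal, but it is not a practical algorithm. The saving in the exponent is small and the hidden constant is enormous. The first bound beats $O(nmW)$ only when $m \gg n^2/(nW)^{\varepsilon}$. In particular, we do not settle whether sparse Büchi games can be solved in truly subquadratic time.

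The algorithm has three ingredients. Let $y^*$ be the unknown solution and $z$ the current estimate. To decrease the largest error, it suffices to treat correctly the vertices at which $y^*-z$ is nearly maximal or nearly minimal. We call these two sets the *fronts*.

(1) If the fronts are small, then vertices with many almost tight edges can be frozen, and a sparse graph remains. This is a weighted form of the degree argument of [6].

(2) A front may be large, but the vertices that were already in it a short while ago have moved at full speed since then. They can be recognized by their motion, and we give them a discount when measuring the size of the front. This helps for every edge except those joining two vertices that move at full speed in opposite directions. Such an edge is almost tight for only three steps.

(3) The discount fails if many new vertices reach a front at once, and the algorithm cannot detect this. However, it can happen for only a few step lengths at any one time. We choose the step length at random, and progress then outweighs failure.

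We apply these ideas recursively and save a constant factor at each level. Recursive calls that need only be correct for small sets, with one size bound for each player, go back to Parys [17]. To our understanding, the quasi-polynomial algorithms [15, 16] already recurse on boxes with two vectors of vertex masses whose product increases, and we claim no novelty for that device. Our contribution is a recursion whose overhead is smaller than the gain from sparsification. The proofs use no result from [15, 16, 17].

Section 2 contains the definitions. Section 3 presents and analyzes the algorithm for energy games. Section 4 treats mean-payoff values and max-plus systems.

## 2 Definitions

**Weighted game graphs.** A *weighted game graph* consists of a directed graph $(V,E)$ without parallel edges, a partition $(V_1,V_2)$ of $V$, and weights $w:E\to\{-W,\dots,W\}$, where $W\ge 1$. Every vertex has an outgoing edge. Running times refer to a RAM with words of $\Theta(\log(nW))$ bits.

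*Plays and strategies.* A *play* is an infinite path. A *strategy* of player $i$ selects the next edge whenever the path so far ends in $V_i$. It is *memoryless* if the choice depends only on the last vertex.

*Objectives.* The *minimum initial credit* $e(v)\in\mathbb N\cup\{\infty\}$ is the least $c$ for which player 1 can ensure that every prefix of the play from $v$ has weight at least $-c$. The *value* $\nu(v)$ is the largest limit inferior of the average prefix weight that player 1 can ensure. We write $\operatorname{opt}$ for $\min$ at vertices of $V_1$ and for $\max$ at vertices of $V_2$.

THEOREM 2.1. ([2, 3, 11]) *In every weighted game graph the following hold.*

1. *Both players have memoryless mean-payoff strategies that are optimal from all vertices. Every value is a fraction in $[-W,W]$ with denominator at most $n$.*
2. *We have $e(v)<\infty$ iff $\nu(v)\ge 0$, and in that case $e(v)\le nW$.*
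3. *The function $e$ is the least $f:V\to\mathbb N\cup\{\infty\}$ such that*
$$f(v)\ \ge\ \max\Big(0,\ \operatorname*{opt}_{(v,u)\in E}\big(f(u)-w(v,u)\big)\Big)\quad\text{for all } v. \tag{2.1}$$
*Choosing a minimizing edge for $f=e$ at each vertex of $V_1$ is an optimal energy strategy for player 1.*

**Min-max systems.** A *system* $\Sigma$ has a finite set of variables, each of which is a *min-variable* or a *max-variable*. A variable $v$ has a constant in $\mathbb Z\cup\{\pm\infty\}$ and a set of *terms* of the form $x(u)+c$, where $u\ne v$ and $c\in\mathbb Z$. Any two variables are joined by at most one term. For a vector $x$, let $T(x)(v)$ be the minimum or maximum, according to the type of $v$, of its constant and its terms.

The system also has a *box*, given by vectors $\mathit{lo}\le \mathit{hi}$. All vectors of values are integral and are compared coordinatewise, and a scalar added to a vector is added to every coordinate. Put $\overline T(x)=\max(\mathit{lo},\min(\mathit{hi},T(x)))$. The *solution* of $\Sigma$ is the least fixed point of $\overline T$.

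**Fact 1.** The operator $T$ is monotone, and $T(x+c)\le T(x)+c$ for all $c\ge0$. By the Knaster–Tarski theorem, the solution exists and lies below every $x$ in the box with $\overline T(x)\le x$.

*Operations.* For $z$ in the box and $\tau\geq 0$, the system $\Sigma[z,\tau]$ is $\Sigma$ with its box intersected with $[z-\tau,z+\tau]$. To *fix* a variable $u$ to a value $\xi$, we remove $u$ and its terms. We also remove every term $x(u)+c$ of another variable and merge $\xi+c$ into the constant of that variable.

*Arcs.* We view each term as a difference constraint. A term $x(u)+c$ of a min-variable $v$ gives the *arc* $(v,u)$ of length $c$. A term $x(u)+c$ of a max-variable $v$ gives the arc $(u,v)$ of length $-c$. A vector $y$ *respects* an arc $(p,q)$ of length $\ell$ if $y(p)\le y(q)+\ell$. Every fixed point of $T$ respects all arcs.

*Witnesses.* Let $\mathbf 1_S$ be the indicator vector of a set $S$. A vector $\varphi$ is a *lower witness* of $\Sigma$ if

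- (L1) $\varphi\le \mathit{hi}$;
- (L2) $\varphi$ respects all arcs;
- (L3) every nonempty set $S\subseteq\{v \mid \varphi(v)>\mathit{lo}(v)\}$ contains a variable $v$ with $T(\varphi-\mathbf 1_S)(v)\ge\varphi(v)$.

A vector $\psi$ is an *upper witness* of $\Sigma$ if

- (U1) $\psi\ge \mathit{lo}$;
- (U2) $\psi$ respects all arcs;
- (U3) $T(\psi)(v)\le\psi(v)$ whenever $\psi(v)<\mathit{hi}(v)$.

## 3 Algorithms for Energy Games

We first recall value iteration and translate energy games into systems. We then describe the new algorithm, prove its correctness, and bound its running time.

### 3.1 Classical algorithm

Value iteration starts from $x=\mathit{lo}$. As long as some variable $v$ has $\overline T(x)(v)>x(v)$, it increases $x(v)$ by one. Each variable keeps a count of its terms that exceed its current value, so an increase takes time proportional to one plus the number of incident arcs [3]. If all sides of the box have length at most $2\Delta$, with $\Delta\ge1$, the solution is found in time $O(\Delta)$ times the number of variables and arcs.

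LEMMA 3.1. *Let $y$ be the solution of a system. Then $\varphi\le y\le\psi$ for every lower witness $\varphi$ and every upper witness $\psi$. If $y=T(y)$, then $y$ is itself both a lower and an upper witness.*

*Proof.* By (U1) and (U3), the vector $x=\min(\psi,\mathit{hi})$ lies in the box and satisfies $\overline T(x)\le x$. Hence $y\le\psi$.

Suppose that $\gamma=\max_v(\varphi(v)-y(v))\ge1$, and let $S$ be the set where the maximum is attained. For $v\in S$ we have $\mathit{lo}(v)\le y(v)<\varphi(v)\le \mathit{hi}(v)$, and so $T(y)(v)\le y(v)$. Since $\varphi-\mathbf 1_S\le y+\gamma-1$, Fact 1 gives
$$T(\varphi-\mathbf 1_S)(v)\le y(v)+\gamma-1<\varphi(v)\quad\text{for all }v\in S.$$
This contradicts (L3), so $\varphi\le y$.

If $y=T(y)$, then all witness conditions except (L3) are immediate. If (L3) failed for a set $S$, then $y-\mathbf 1_S$ would lie in the box and satisfy $\overline T(y-\mathbf 1_S)\le y-\mathbf 1_S$, contrary to Fact 1. ∎

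**The system of a game.** Let $R=3nW$. For each vertex $v$ we create three variables $v,v',v''$ with
$$T(x)(v)=\min(R,x(v')),\qquad T(x)(v')=\max(0,x(v'')),\qquad T(x)(v'')=\operatorname*{opt}_{(v,u)\in E}\big(x(u)-w(v,u)\big).$$
The box is $[-R-W,R+W]$ in every coordinate. Call this system $\Sigma_G$.

LEMMA 3.2. *The solution $y^*$ of $\Sigma_G$ satisfies $y^*=T(y^*)$. For each vertex $v$, we have $e(v)=y^*(v)$ if $y^*(v)\le nW$, and $e(v)=\infty$ otherwise.*

*Proof.* Every fixed point of $\overline T$ has values in $[0,R+W]$ at the variables $v'$, hence in $[0,R]$ at the variables $v$. So $T$ maps it into the box, and it is a fixed point of $T$. Consequently the restriction $f$ of $y^*$ to $V$ is the least solution of
$$f(v)=\min\Big(R,\ \max\big(0,\operatorname*{opt}_{(v,u)\in E}(f(u)-w(v,u))\big)\Big).$$
The function $\min(e,R)$ satisfies these equations with $\ge$ in place of $=$. Thus $f\le e$.

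Since $f$ takes at most $n$ values, there is $\theta\in\{nW,(n+1)W,\dots,2nW\}$ such that $f$ has no value in $(\theta,\theta+W]$. Obtain $f'$ from $f$ by replacing every value above $\theta$ with $\infty$.

If $f(v)\le\theta$, then $f(v)<R$, so $f$ satisfies (2.1) at $v$. Moreover, every edge with $f(u)-w(v,u)\le f(v)$ has $f(u)\le\theta+W$, and hence $f'(u)=f(u)$. So $f'$ satisfies (2.1), which gives $e\le f'$.

Therefore $e(v)=f(v)$ whenever $f(v)\le nW$. If $f(v)>nW$, then $e(v)>nW$, and so $e(v)=\infty$. ∎

### 3.2 New algorithm

**Notations.** We use the constants
$$L=255,\qquad B=2L+2=2^9,\qquad J=448,\qquad \delta=2^{-16}.$$
A call of our procedure receives a system $\Sigma$, a *center* $x$, a *radius* $\Delta$, and two positive *masses* $a(v),b(v)$ for each variable. The radius is a power of $B$, and
$$x-\Delta\le \mathit{lo}\le x\le \mathit{hi}\le x+\Delta .$$
The mass of a set is the sum of the masses of its elements. The *front* of a lower witness $\varphi$ in this call is $\{v\mid\varphi(v)>x(v)-3\Delta\}$. The front of an upper witness $\psi$ is $\{v\mid\psi(v)<x(v)+3\Delta\}$. A lower witness is *light* if its front has $a$-mass at most 1, and an upper witness is light if its front has $b$-mass at most 1.

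The procedure does not know any witness. It returns a vector in the box that is likely to lie above any given light lower witness and below any given light upper witness.

**The procedure** SPARSIFY. In the following steps, $\ell$ is the length of the arc $(p,q)$.

1. Delete every term whose arc $(p,q)$ satisfies $\mathit{hi}(p)\le \mathit{lo}(q)+\ell$.
2. Classify the variables using the remaining arcs.
   - A variable $p$ is *low* if $\sum_{q:(p,q)\text{ is an arc}}a(q)>1$, or if some arc $(p,q)$ has $\mathit{hi}(q)+\ell\le \mathit{lo}(p)$.
   - A variable $q$ is *high* if it is not low and $\sum_{p:(p,q)\text{ is an arc}}b(p)>1$.
3. Fix every low variable $v$ to $\mathit{lo}(v)$ and every high variable $v$ to $\mathit{hi}(v)$.
4. Fix every variable that now has no incident arc to the constant value that $\overline T$ assigns to it.

This takes time linear in the size of the system.

**The procedure** SOLVE$(\Sigma,x,\Delta,a,b)$.

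1. Apply SPARSIFY to $\Sigma$. The fixed values become part of the output, and the steps below concern only the remaining variables. If none remain, return.
2. If $\Delta<B^{J+4}$, compute the solution of $\Sigma$ by value iteration and return it.
3. Let $\tau_j=\Delta/B^{j+4}$ for $1\le j\le J$, and let $z:=x$.
4. Execute *periods* until their total length is at least $3\Delta/2$. A period consists of the following steps.
   - (a) Choose a *scale* $j\in\{1,\dots,J\}$ with probability proportional to $1/\tau_j$. Put $\tau:=\tau_j$ and $z_0:=z$. The *length* of the period is $L\tau$.
   - (b) For $i=0,\dots,L-1$ do the following. Call $v$ *rising* if $z_i(v)\ge z_0(v)+(i-1)\tau$, and *falling* if $z_i(v)\le z_0(v)-(i-1)\tau$. (For $i\le1$ it may be both.) Set
   $$a_i(v):=\begin{cases}a(v)/2& v\text{ rising},\\ 32\,a(v)&\text{otherwise},\end{cases}\qquad b_i(v):=\begin{cases}b(v)/2& v\text{ falling},\\ 32\,b(v)&\text{otherwise},\end{cases}$$
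   and compute $z_{i+1}:=\text{SOLVE}(\Sigma[z_i,\tau],z_i,\tau,a_i,b_i)$.
   - (c) Set $z:=z_L$.
5. Run SOLVE$(\Sigma[z,\Delta/B],z,\Delta/B,a,b)$ three times independently. Return the coordinatewise median of the three results.

Every call returns a vector in its own box. In particular, within a period,
$$|z_i(v)-z_0(v)|\le i\tau\quad\text{for all }i\text{ and }v. \tag{3.1}$$
A call executes at most $K=B^{J+4}$ periods, each of length at most $\Lambda=L\tau_1=L\Delta/B^5$.

**Correctness.** We first show that witnesses survive the operations performed by the algorithm.

LEMMA 3.3. *Let $\varphi$ be a lower witness and $\psi$ an upper witness of $\Sigma$.*

1. *Let $z$ lie in the box and let $c\ge0$ be an integer. If $\varphi-c\le z+\tau$, then $\varphi-c$ is a lower witness of $\Sigma[z,\tau]$. If $\psi+c\ge z-\tau$, then $\psi+c$ is an upper witness of $\Sigma[z,\tau]$.*
2. *Suppose that $u$ is fixed to $\xi$. If $\xi\ge\varphi(u)$, then the restriction of $\varphi$ is a lower witness. If $\xi\le\psi(u)$, then the restriction of $\psi$ is an upper witness.*
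3. *Both remain witnesses when a term is deleted in Step 1 of* SPARSIFY.

*Proof.*

1. The box conditions hold by assumption, and translation preserves (L2) and (U2). Moving $\varphi$ down, moving $\psi$ up, and shrinking the box can only shrink the sets of variables considered in (L3) and (U3). The required inequalities follow from Fact 1.
2. This follows from the monotonicity of $T$.
3. Let $(p,q)$ be the deleted arc. If the term belongs to the min-variable $p$, its deletion can only increase $T$, which preserves (L3). Its value at $\psi$ is at least $\mathit{lo}(q)+\ell\ge \mathit{hi}(p)$, so it is not needed for (U3). If the term belongs to the max-variable $q$, its deletion can only decrease $T$, which preserves (U3). Its value at any vector below $\varphi$ is at most $\mathit{hi}(p)-\ell\le \mathit{lo}(q)$, so it is not needed for (L3). ∎

The next lemma plays the role of the degree argument in [6].

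LEMMA 3.4. *Let $\varphi$ be a light lower witness. Every value fixed by* SPARSIFY *is at least the corresponding value of $\varphi$, and the restriction of $\varphi$ is a light lower witness of the resulting system. The symmetric statement holds for light upper witnesses.*

*Proof.* Removing variables preserves lightness. By Lemma 3.3, it suffices to compare the fixed values with the witnesses. Every arc $(p,q)$ that survives Step 1 satisfies $\ell<\mathit{hi}(p)-\mathit{lo}(q)$.

Suppose that $\varphi(p)>\mathit{lo}(p)$. For each such arc leaving $p$, condition (L2) gives
$$\varphi(q)\ge\varphi(p)-\ell>\mathit{lo}(p)-\mathit{hi}(p)+\mathit{lo}(q)\ge x(q)-3\Delta .$$
So the heads of these arcs lie in the front of $\varphi$, and their total $a$-mass is at most 1. Also $\mathit{hi}(q)+\ell\ge\varphi(q)+\ell\ge\varphi(p)>\mathit{lo}(p)$. Hence $p$ is not low. Together with (L1), this shows that every value fixed in Step 3 is at least the value of $\varphi$.

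Now let $\psi$ be a light upper witness, and suppose that $\psi(q)<\mathit{hi}(q)$. For each surviving arc $(p,q)$, condition (U2) gives
$$\psi(p)\le\psi(q)+\ell<\mathit{hi}(q)+\mathit{hi}(p)-\mathit{lo}(q)\le x(p)+3\Delta .$$
So the tails of these arcs have total $b$-mass at most 1, and $q$ is not high. Together with (U1), this shows that every value fixed in Step 3 is at most the value of $\psi$.

Finally, let $v$ be fixed in Step 4. Either $\varphi(v)\le \mathit{lo}(v)$, or (L3) for $S=\{v\}$ shows that the constant of $v$ is at least $\varphi(v)$. In both cases, using (L1), the fixed value is at least $\varphi(v)$. Conditions (U1) and (U3) give the bound for $\psi$ in the same way. ∎

LEMMA 3.5. *Fix the input of a call of* SOLVE, *and let $y$ be its output. For each light lower witness $\varphi$ we have $\Pr[y\ge\varphi]\ge1-\delta$. For each light upper witness $\psi$ we have $\Pr[y\le\psi]\ge1-\delta$.*

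*Proof.* We use induction on $\Delta$ and treat lower witnesses. The argument uses the witness conditions only through Lemmas 3.1, 3.3 and 3.4 and the box condition. It therefore applies to upper witnesses after reversing all directions and replacing $a$ and "rising" by $b$ and "falling".

By Lemma 3.4 we may restrict attention to the system left by SPARSIFY. If the call returns in Step 2, the claim follows from Lemma 3.1. Otherwise let $H$ be the front of $\varphi$, and define
$$\operatorname{gap}(z)=\max_v(\varphi(v)-z(v)).$$
Initially the gap is at most $\Delta$, by (L1). A recursive call has a center $z\geq x-\Delta$ and a radius $\tau\le\Delta/B$, so $z-3\tau\ge x-3\Delta$. Hence

$$\text{in every recursive call made by this call, the front of }\varphi-c\text{ lies in }H\text{ for all }c\ge0. \tag{3.2}$$

*One period.* Consider a period that starts at $z_0$ with $g=\operatorname{gap}(z_0)\ge\Lambda$. Put $d(v)=z_0(v)-\varphi(v)+g\ge0$, and define
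$$Z_j=\{v\in H\mid \tau_j<d(v)\le B\tau_j\},\qquad 1\le j\le J .$$
These sets are disjoint, and they are determined before the scale is drawn. Call $j$ *safe* if $a(Z_j)\le1/64$. Since $a(H)\le1$, at most 64 scales are unsafe.

Suppose that a safe scale $j$ is drawn, and let $\tau=\tau_j$. Put $\varphi_i=\varphi-g+i\tau$, so that $\varphi_i(v)=z_0(v)-d(v)+i\tau$ and $z_0\ge\varphi_0$. Assume that $z_i\ge\varphi_i$ for some $i<L$. Then $\varphi_{i+1}\le z_i+\tau$ and $g-(i+1)\tau\ge0$. By Lemma 3.3, $\varphi_{i+1}$ is a lower witness of $\Sigma[z_i,\tau]$.

We claim that it is light. Let $v$ belong to its front. Then $v\in H$ by (3.2), and (3.1) gives
$$z_0(v)-d(v)+(i+1)\tau>z_i(v)-3\tau\ge z_0(v)-(i+3)\tau .$$
Thus $d(v)<(2i+4)\tau\le B\tau$. If $d(v)\le\tau$, then
$$z_i(v)\ge\varphi_i(v)\ge z_0(v)+(i-1)\tau,$$
so $v$ is rising. Hence every variable of the front that is not rising belongs to $Z_j$. The $a_i$-mass of the front is therefore at most $a(H)/2+32\,a(Z_j)\le1$, as claimed.

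By the induction hypothesis, $z_{i+1}\ge\varphi_{i+1}$ with conditional probability at least $1-\delta$. Call a period *successful* if it decreases the gap by at least its length. We have shown that a period with a safe scale is successful with probability at least $1-L\delta$. By (3.1), no period increases the gap by more than its length.

*All periods.* Let $\lambda_t$ be the length of period $t$. If the period starts with gap at least $\Lambda$, let $X_t=-\lambda_t$ if it is successful and $X_t=\lambda_t$ otherwise, and put $Y_t=X_t+\frac23\lambda_t$. If the period starts with a smaller gap, or is not executed, put $Y_t=0$.

Condition on a history after which period $t$ starts with gap at least $\Lambda$. The probability of scale $j$ multiplied by $L\tau_j$ is a number $\kappa$ that does not depend on $j$. Therefore $\mathbb E[\lambda_t]=448\kappa$, and
$$\mathbb E[X_t]\le\kappa\big(64+384\,(-1+2L\delta)\big)\le-317\kappa .$$
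It follows that
$$\mathbb E[Y_t]\le-18\kappa,\qquad \mathbb E[Y_t^2]\le3\Lambda\,\mathbb E[\lambda_t]=1344\,\Lambda\kappa .$$
Let $\theta=1/(100\Lambda)$. Since $\exp(u)\le1+u+u^2$ for $|u|\le1$, we get
$$\mathbb E[\exp(\theta Y_t)]\le1+\theta\kappa\,(-18+13.44)\le1 .$$
After every other history this bound is trivial.

Put $h=\Delta/(2B)$, so that $\theta h=B^4/(200L)>10^6$. For each fixed $s$, Markov's inequality gives $\Pr[\sum_{t=s}^KY_t>h]\le\exp(-10^6)$. There are $K=2^{4068}$ choices of $s$. So with probability at least $1-\delta/2$, all these sums are at most $h$. Assume that this is the case.

If every period starts with gap at least $\Lambda$, then the final gap is at most
$$\Delta+\sum_tX_t=\Delta-\tfrac23\sum_t\lambda_t+\sum_tY_t\le h .$$
Otherwise, consider the last period that starts with gap below $\Lambda$. It ends with gap below $2\Lambda$. Since $X_t\le Y_t$, the later periods add at most $h$. In both cases the final gap is at most $2\Lambda+h\le\Delta/B$.

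*The last step.* By Lemma 3.3 and (3.2), $\varphi$ is now a light lower witness for the three calls in Step 5. Their median can fail to lie above $\varphi$ only if at least two of the calls fail. This has probability at most $3\delta^2$, so the total failure probability is at most $\delta/2+3\delta^2\le\delta$. ∎

**Running time analysis.** Let $N$ be the number of variables in the outermost call. The *potential* of a call is
$$P=\sum_{(p,q)}\frac1{a(q)\,b(p)},$$
where the sum ranges over the arcs that remain after the call has applied SPARSIFY.

LEMMA 3.6. *After* SPARSIFY, *a call of potential $P$ has at most $N^{2/3}P^{1/3}$ arcs. Each remaining arc $(p,q)$, of length $\ell$, satisfies $|x(q)+\ell-x(p)|<2\Delta$.*

*Proof.* No remaining variable is low or high. Hence $\sum_{(p,q)}a(q)\le N$ and $\sum_{(p,q)}b(p)\le N$. By Hölder's inequality, the number of arcs is
$$\sum_{(p,q)}a(q)^{1/3}\,b(p)^{1/3}\Big(\frac1{a(q)b(p)}\Big)^{1/3}\le N^{2/3}P^{1/3}.$$
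A remaining arc satisfies $\mathit{lo}(p)-\mathit{hi}(q)<\ell<\mathit{hi}(p)-\mathit{lo}(q)$, which gives the second claim. ∎

LEMMA 3.7. *Consider any period of a call of potential $P$, and let $P_0,\dots,P_{L-1}$ be the potentials of its recursive calls. Then $\sum_iP_i^{1/3}\le0.48\,L\,P^{1/3}$.*

*Proof.* Say that an arc $(p,q)$ is *crossing* in step $i$ if $p$ is falling and $q$ is rising. In that case $a_i(q)b_i(p)=a(q)b(p)/4$. Otherwise $a_i(q)b_i(p)\ge16\,a(q)b(p)$.

Let $s_i=z_i(q)+\ell-z_i(p)$. If the arc is crossing in step $i$, then the definitions and (3.1) give
$$s_0+2(i-1)\tau\le s_i\le s_0+2i\tau .$$
If it also contributes to $P_i$, then $|s_i|<2\tau$ by Lemma 3.6. Together these inequalities imply
$$-1-\frac{s_0}{2\tau}<i<2-\frac{s_0}{2\tau}.$$
So each arc contributes as a crossing arc in at most three steps. Consequently
$$\sum_iP_i\le\Big(\frac L{16}+3\cdot4\Big)P\le0.11\,L\,P .$$
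The lemma follows because the cube root is concave and $0.11<0.48^3$. ∎

LEMMA 3.8. *A call of* SOLVE *with $N$ variables, radius $\Delta$, and all masses equal to $1/N$ takes expected time $O(N^2\Delta^{1-\varepsilon})$.*

*Proof.* Give a call of radius $r$ and potential $P$ the *charge* $r^{1-\varepsilon}P^{1/3}$. Let $r_k$ and $P_k$ be the radii and potentials of its children in the recursion tree.

The periods have total length at most $1.501\,r$. The three calls in Step 5 have potential at most $P$. By Lemma 3.7,
$$\sum_kr_kP_k^{1/3}\le\Big(0.48\cdot1.501+\frac3{512}\Big)\,rP^{1/3}\le0.73\,rP^{1/3}.$$
Every child has $r_k\ge r/2^{4068}$, and $2^{4068\varepsilon}<1.33$. Hence
$$\sum_kr_k^{1-\varepsilon}P_k^{1/3}\le0.73\cdot1.33\;r^{1-\varepsilon}P^{1/3}\le0.98\;r^{1-\varepsilon}P^{1/3}.$$
This holds for all outcomes of the random choices. The total charge of the recursion tree is therefore at most 50 times the charge of its root. The root has potential at most $N^4$, so the total charge is $O(N^{4/3}\Delta^{1-\varepsilon})$.

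Consider a call that retains $\mu$ arcs after SPARSIFY. It retains at most $2\mu$ variables, and it returns at once if $\mu=0$. Otherwise it either runs value iteration in a box of constant width or makes a constant number of recursive calls. Assign to it the cost of preparing these calls, running SPARSIFY in them, and assembling their outputs. Its total cost is then $O(\mu)$, which by Lemma 3.6 is $O(N^{2/3})$ times its charge. The first run of SPARSIFY costs a further $O(N^2)$.

The recursion has depth $O(\log\Delta)$, so every mass has the form $2^k/N$ with $|k|=O(\log\Delta)$. All computations thus use $O(\log(N\Delta))$-bit masses. Drawing a scale takes constant expected time. ∎

THEOREM 3.1. *Given a weighted game graph with $n$ vertices and integer weights of absolute value at most $W$, a Las Vegas algorithm computes all minimum initial credits, an optimal energy strategy for player 1, and the set of vertices of nonnegative mean-payoff value in expected time $O(n^2(nW)^{1-\varepsilon})$, where $\varepsilon=10^{-4}$.*

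*Proof.* The system $\Sigma_G$ has $N=3n$ variables. Let $\Delta=O(nW)$ be the least power of $B$ that is at least $R+W$. Run SOLVE on $\Sigma_G$ with center $0$, radius $\Delta$ and all masses $1/N$.

By Lemmas 3.1 and 3.2, the solution $y^*$ is both a lower and an upper witness. It is light in both roles, because the total mass is 1. By Lemma 3.5, the output $y$ equals $y^*$ with probability at least $1-2\delta$.

We can test whether $y=y^*$ in time $O(n+m)$. First check that $y=T(y)$. Then start with $S=\{v\mid y(v)>\mathit{lo}(v)\}$, and repeatedly remove from $S$ a variable $v$ with $T(y-\mathbf 1_S)(v)\ge y(v)$. Accept if $S$ becomes empty. With one counter per variable, this is a linear-time attractor computation.

The vector $y^*$ is accepted, because it satisfies (L3). Conversely, suppose that $y$ is accepted. In any nonempty subset of the initial set $S$, the variable removed first verifies (L3), by monotonicity. So $y$ is both a lower and an upper witness, and $y=y^*$ by Lemma 3.1.

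We repeat until the test accepts, which takes $O(1)$ attempts in expectation. Lemma 3.8 gives the time bound. Lemma 3.2 and Theorem 2.1 give the required outputs. ∎

## 4 Mean-payoff Values and Max-plus Systems

**Mean-payoff values.** We combine Theorem 3.1 with the usual binary search over values [3].

THEOREM 4.1. *The values of all vertices of a mean-payoff game with $n$ vertices and integer weights of absolute value at most $W$ can be computed by a Las Vegas algorithm in expected time $O(n^{4-2\varepsilon}W^{1-\varepsilon}\log(nW))$.*

*Proof.* An optimal memoryless strategy always moves between vertices of equal value. Hence the vertices whose values lie in a given interval induce a subgame in which the optimal strategies of both players remain available. Their values in this subgame are unchanged.

To compare the values with a fraction $r/s\in[-W,W]$, where $1\le s\le n$, we apply Theorem 3.1 to the weights $s\,w-r$. These have absolute value at most $2nW$. We then continue separately in the two resulting subgames.

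We search first for the integer part of the value. We then search the sorted list of fractions in $[0,1)$ with denominator at most $n$, which is built once in time $O(n^2\log n)$. The search has $O(\log(nW))$ levels. The subgames on one level are disjoint, so a level takes expected time $O(n^2(n^2W)^{1-\varepsilon})$. ∎

**Max-plus systems.** Let $A$ and $C$ be $n\times n$ matrices with entries in $\{-W,\dots,W\}\cup\{-\infty\}$. The *two-sided max-plus system* given by $A$ and $C$ is
$$\max_j\,(A_{ij}+x_j)\ \le\ \max_k\,(C_{ik}+x_k),\qquad 1\le i\le n .$$
A solution $x\in(\mathbb Z\cup\{-\infty\})^n$ is *nontrivial* if it has a finite coordinate.

THEOREM 4.2. *A Las Vegas algorithm finds a nontrivial solution of such a system, or reports that there is none, in expected time $O(n^{3-\varepsilon}W^{1-\varepsilon})$.*

*Proof.* We use the correspondence with games from [1]. Columns become player-2 vertices and rows become player-1 vertices. A finite entry $A_{ij}$ gives an edge of weight $-A_{ij}$ from column $j$ to row $i$. A finite entry $C_{ik}$ gives an edge of weight $C_{ik}$ from row $i$ to column $k$. A column without outgoing edges gets a loop of weight $0$, and a row without outgoing edges gets a loop of weight $-1$.

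By (2.1), setting $x_j=-e(j)$ for each column $j$ gives a solution. Conversely, translate any nontrivial solution $x$ so that all its coordinates are at most $-W$. Define $f(j)=-x_j$ on columns and $f(i)=-\max_k(C_{ik}+x_k)$ on rows. This function is nonnegative and satisfies (2.1), so $e\le f$. Hence the solution obtained from $e$ is nontrivial whenever a nontrivial solution exists. Theorem 3.1 computes $e$ within the stated time. ∎
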